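# On-line Credit Assignment with Overlapping Views and Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Maass learned rectangles on-line with separate local search procedures, blaming every procedure that might have caused an error. We determine how far this approach to credit assignment can be carried:

*A concept is computed by a gate $g$ from $d$ modules, each chosen from $N$ candidates. The learner is spread over sites that see the inputs of possibly overlapping sets of modules. How well can the sites learn if they exchange only short messages?*

Fix the gate and the sites, and let $N$ grow. Allow $N^{o(1)}$ bits of communication per trial and $N^{o(1)}$ additive errors. For worst-case module classes, the optimal ratio between the errors of a randomized learner and those of the best concept is exactly $1/(1-E)$. Here $E$ is the error of the best uniform approximation of $g$ by a sum of functions, one for each site. A similar formula gives the exact ratio for deterministic learners.

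When finite, both ratios are approached by a rule that sends the same blame to every site, with $O(1)$ bits per trial and $O(\log N)$ additive errors. No interactive protocol within the above limits achieves a smaller ratio.

For Boolean modules it follows that three classical parameters of $g$ give the number of modules whose inputs have to be brought together. The threshold degree does so for learning without noise, the approximate degree for a prescribed error ratio, and the degree for ratios arbitrarily close to 1.

## 1 Introduction

We consider concepts that are assembled from $d\ge2$ modules. Let $\Sigma=\Sigma_1\times\dots\times\Sigma_d$ be a product of finite sets, and let $g:\Sigma\to\{-1,1\}$ be a non-constant function, the *gate*. Module $i$ has a class $\mathcal C_i$ of at most $N$ functions $X_i\to\Sigma_i$. A *concept* $c\in\prod_i\mathcal C_i$ gives the point $x=(x_1,\dots,x_d)$ the label $g(c(x))$, where $c(x):=(c_1(x_1),\dots,c_d(x_d))$.

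A box is an AND gate applied to half-intervals. Another basic example is $PROJ_N$, in which each module selects one of $N$ attributes: $X_i=\Sigma_i^N$, and $\mathcal C_i$ consists of the $N$ projections.

Our learning model is a distributed form of Littlestone's model [L]. A family $\mathcal S$ of nonempty proper subsets of $[d]:=\{1,\dots,d\}$ with union $[d]$ is given. Its members are the *sites*, and subsets of sites are *faces*. The environment fixes a finite sequence $\sigma$ of labeled points $(x_t,y_t)$. Trial $t$ runs as follows.

1. Each site $S$ receives $x_{t,S}:=(x_{t,i})_{i\in S}$.
2. The sites write bits on a public board, in an order determined by public information. A bit may depend arbitrarily on everything its writer has seen so far. The last bit is the prediction.
3. The label $y_t$ is announced to all sites.

A *$b$-bit learner* writes at most $b$ bits per trial. A randomized learner also has shared coins. Memory and computation are unrestricted.

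Let $OPT(\sigma)$ be the least number of labels in $\sigma$ with which a concept disagrees. We call $\sigma$ *noise-free* if $OPT(\sigma)=0$. A learner has *error bound* $(\rho,A)$, where $\rho,A\ge0$, if on every $\sigma$ its expected number of errors is at most $\rho\cdot OPT(\sigma)+A$.

Call a real function on $\Sigma$ *local* if it has the form $\psi(z)=\sum_{S\in\mathcal S}\psi_S(z_S)$. Set

$$E:=\min\{\max_z|g(z)-\psi(z)|\ :\ \psi\text{ local}\},$$

$$R:=\min\{\max\psi-\min\psi\ :\ \psi\text{ local, and }\psi(z)\ge\psi(z')+1\text{ whenever }g(z)>g(z')\},$$

with $R:=\infty$ if there is no such $\psi$. Define

$$\rho_{\rm rand}:=\frac1{1-E},\qquad\rho_{\rm det}:=R+1 .$$

Each of these is finite if and only if $g$ is the sign of a local function without zeros. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $g$, $\mathcal S$ and $\rho$, but not on $N$ or $b$.

**Main result** (Theorems 2.1, 3.1 and 4.1). *Let $\rho^*$ be $\rho_{\rm rand}$ for randomized learners and $\rho_{\rm det}$ for deterministic learners.*

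- *If $\rho>\rho^*$, then for all module classes there is an $O(1)$-bit learner with error bound $(\rho,O(\log N))$.*
- *If $\rho<\rho^*$, then every $b$-bit learner for $PROJ_N$ with error bound $(\rho,A)$ satisfies $(A+1)\,b=\Omega(N^\beta)$, where $\beta>0$ depends only on $d$. For randomized learners one can take $\beta=1/(2d)$.*
- *If $\rho^*=\infty$, the lower bound already holds on noise-free sequences.*

The starting point is the algorithm of Chen and Maass [CM] for boxes. After a negative counterexample it makes no attempt to find the search procedure that was at fault. It blames all suspects and relies on their tolerance of false blame. One would expect a learner that investigates its errors to do better. The main result says that, as far as the error ratio is concerned, an investigation with short messages gains nothing in the worst case. This holds for every gate and every family of sites.

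The upper bound combines the principle of [CM] with multiplicative weights [L], [LW], and its analysis is standard. Sign representations and uniform approximations by polynomials are well known to yield learning algorithms [KS], [KKMS].

The substance of this paper is the converse. It is known that a problem is often hard when its local statistics carry no information. Examples are lower bounds for statistical queries [DF+] and the dichotomy for sketching of Chou, Golovnev, Sudan and Velusamy [CGSV], whose criterion is the existence of two distributions with equal one-dimensional marginals. Shamir [Sh] proved lower bounds for finding a single informative attribute with limited communication. Collina et al. [CG+] give protocols for two parties that see different features. Broadcast error signals in neural networks are studied in [BS], [CAC]. We know of no earlier result that determines what can be learned by sites with arbitrary overlaps.

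Overlap causes the main difficulty. It destroys the product structure on which communication lower bounds for disjoint inputs rest. The known bounds for "number on the forehead" protocols [BNS], [LS], [CA], [Sb] do permit overlap, but their hard instances contain coincidences among all but one of the inputs. In our setting such coincidences would give away the labels, so we need instances whose coincidences are confined to faces.

We construct such instances in two ways. Section 3 introduces the non-faces one at a time, each hidden among many more copies of its subsets. Section 4 takes a product over the minimal non-faces. This gives a weaker exponent, but it can handle exponentially small probabilities, as the deterministic ratio requires. Section 5 applies the results to Boolean gates, boxes and unions of boxes.

Our learners need not use hypotheses from the concept class. We make no claim about the open problems in [CM] on learning with such hypotheses.

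## 2 A Learning Algorithm that Blames Every Site

**Theorem 2.1** *Let the module classes have size at most $N$, where $N\ge2$.*

*a) For every $\rho>\rho_{\rm rand}$ there is a randomized $O(1)$-bit learner with error bound $(\rho,O(\log N))$.*

*b) For every $\rho>\rho_{\rm det}$ there is a deterministic $O(1)$-bit learner with error bound $(\rho,O(\log N))$.*

Both learners run the following procedure. Its parameters are a local function $\psi=\sum_S\psi_S$ and a number $\eta>0$.

**Definition of the procedure at site $S$:** The site keeps a probability distribution $w_S$ on $\prod_{i\in S}\mathcal C_i$, initially uniform. In trial $t$ it computes

$$a_{t,S}:=\sum_{c_S}w_S(c_S)\,\psi_S(c_S(x_{t,S}))$$

and writes a rounded value of this number. After the trial it is given a real number $r_t$, the *blame*, which is the same for all sites. It multiplies each $w_S(c_S)$ by $\exp(\eta r_t\psi_S(c_S(x_{t,S})))$ and normalizes.

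Set $a_t:=\sum_Sa_{t,S}$, $V:=\sum_S\|\psi_S\|_\infty^2$ and $\Lambda:=\sum_S|S|\ln N$. The next lemma holds whether or not a site deserves the blame it gets.

**Lemma 2.2** *For every concept $c$,*

$$\sum_t\Big(r_t\big(\psi(c(x_t))-a_t\big)-\tfrac12\eta Vr_t^2\Big)\le\Lambda/\eta .$$

**Proof:** By Hoeffding's lemma, the logarithm of the normalizing sum at site $S$ is at most $\eta r_ta_{t,S}+\frac12\eta^2r_t^2\|\psi_S\|_\infty^2$. Hence in trial $t$ the number $\ln w_S(c_S)$ grows by at least

$$\eta r_t\big(\psi_S(c_S(x_{t,S}))-a_{t,S}\big)-\tfrac12\eta^2r_t^2\|\psi_S\|_\infty^2 .$$

It starts at a value $\ge-|S|\ln N$ and never exceeds 0. Sum over $t$ and $S$. ∎

**Proof of Theorem 2.1:** Fix $\varepsilon\in(0,1)$ and a concept $c$ that attains $OPT$. Let $f_t:=1$ if $g(c(x_t))\ne y_t$, and $f_t:=0$ otherwise.

Let $\tilde a_t$ be the sum of the rounded values. Any fixed bound on $|\tilde a_t-a_t|$ can be met with $O(1)$ bits per trial. The blame will be a function of $\tilde a_t$ and $y_t$, so it needs no further communication.

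a) Let $\psi$ be a best local approximation of $g$, divided by $1-E$. Then $1\le g\psi\le(1+E)/(1-E)$, and therefore

$$y_t\psi(c(x_t))\ge1-2\rho_{\rm rand}f_t .$$

Take $\eta:=\varepsilon/V$ and $|\tilde a_t-a_t|\le\varepsilon/2$. Predict a random sign whose mean is $\tilde a_t/(1-\varepsilon)$, truncated to $[-1,1]$. Let $e_t$ be the probability of an error.

If $y_t\tilde a_t\ge1-\varepsilon$, then $e_t=0$, and we set $r_t:=0$. Otherwise we set $r_t:=y_t$. In that case $2(1-\varepsilon)e_t\le1-\varepsilon-y_t\tilde a_t$, and the $t$-th term in Lemma 2.2 is at least

$$1-2\rho_{\rm rand}f_t-y_t\tilde a_t-\varepsilon\ \ge\ 2(1-\varepsilon)e_t-2\rho_{\rm rand}f_t .$$

Thus $(1-\varepsilon)\sum_te_t\le\rho_{\rm rand}\,OPT+\Lambda V/(2\varepsilon)$.

b) Take a function $\psi_0$ that attains $R$, and shift it so that its maximum on $g^{-1}(-1)$ is 0. Set

$$\alpha_1:=\frac{1-\min\psi_0}{R+1},\qquad\alpha_{-1}:=\frac{\max\psi_0}{R+1},\qquad\psi:=\psi_0-\alpha_{-1}.$$

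Then $\alpha_1+\alpha_{-1}=1$, and both numbers are at least $1/\rho_{\rm det}$. The values of $\psi$ lie in $[\alpha_1,R\alpha_{-1}]$ on $g^{-1}(1)$ and in $[-R\alpha_1,-\alpha_{-1}]$ on $g^{-1}(-1)$. Hence

$$y_t\psi(c(x_t))/\alpha_{y_t}\ge1-\rho_{\rm det}f_t .$$

Take $\eta:=\varepsilon/(V\rho_{\rm det}^2)$ and $|\tilde a_t-a_t|\le\varepsilon/(2\rho_{\rm det})$. Predict 1 if and only if $\tilde a_t\ge0$. Set $r_t:=y_t/\alpha_{y_t}$ after an error, and $r_t:=0$ otherwise.

After an error we have $r_t\tilde a_t\le0$ and $|r_t|\le\rho_{\rm det}$, so the $t$-th term in Lemma 2.2 is at least $1-\varepsilon-\rho_{\rm det}f_t$. The number of errors is therefore at most $(\rho_{\rm det}\,OPT+\Lambda/\eta)/(1-\varepsilon)$.

In both parts it remains to choose $\varepsilon$ small enough. ∎

**Remark 2.3** *Sites that share a module never compare their opinions about it. The lower bounds below show that doing so with short messages cannot improve the ratio.*

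## 3 A Lower Bound for Randomized Learners

Let $k$ be the largest integer such that all $k$-element subsets of $[d]$ are faces, and let $h:=d-k$. Then $1\le h\le d-1$.

**Theorem 3.1** *There is an absolute constant $\kappa'>0$ with the following property. Assume that $\gamma:=1-\rho(1-E)>0$. Then every randomized $b$-bit learner for $PROJ_N$ with error bound $(\rho,A)$ satisfies*

$$(A+1)\,b\ \ge\ \kappa'\gamma^4\,32^{-d}\,N^{1/(2h)} .$$

*If $E=1$, it suffices to assume that the learner makes at most $A$ expected errors on noise-free sequences.*

We prove this with the help of three lemmas. Call two distributions $Q^1,Q^{-1}$ on $\Sigma$ a *matched pair* if they have the same marginal on every site. Set $\nu_y:=Q^y(\{z:g(z)\ne y\})$.

**Lemma 3.2**

*a) There is a matched pair with $\nu_1+\nu_{-1}=1-E$.*

*b) There is a matched pair with $\nu_1,\nu_{-1}\le1/\rho_{\rm det}$.*

**Proof:** a) If $E=0$, take $Q^1=Q^{-1}$. Otherwise, by duality of the $\ell_\infty$ and $\ell_1$ norms, there is a function $\xi$ orthogonal to all local functions with $\|\xi\|_1=1$ and $\langle\xi,g\rangle=E$.

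Set $Q^y:=2\max(y\xi,0)$. Constants are local, so these are distributions. They are matched because $Q^1-Q^{-1}=2\xi$. Finally,

$$2E=\langle Q^1-Q^{-1},g\rangle=2-2(\nu_1+\nu_{-1}).$$

b) Let $\delta$ be the minimum of $\max(\nu_1,\nu_{-1})$ over all matched pairs. We may assume $\delta>0$. A pair is matched exactly if $\langle Q^1-Q^{-1},\psi\rangle=0$ for all local $\psi$. By linear programming duality there are therefore $s\in[0,1]$ and a local $\psi$ such that $\delta=m_1+m_{-1}$, where

$$m_1:=\min_z\big(s\,\mathbf 1[g(z)=-1]+\psi(z)\big),\qquad m_{-1}:=\min_z\big((1-s)\,\mathbf 1[g(z)=1]-\psi(z)\big).$$

Thus $\psi\ge m_1$ on $g^{-1}(1)$ and $\psi\le-m_{-1}$ on $g^{-1}(-1)$. Moreover $m_1-s\le\psi\le1-s-m_{-1}$ everywhere. The function $\psi/\delta$ shows that $R\le(1-\delta)/\delta$, that is, $\delta\le1/(R+1)$. ∎

A *pattern* is a list $G=(G_1,\dots,G_N)$ of subsets of $[d]$. It is *flat* if every $G_j$ is a face. The *view* of site $S$ is $(G_j\cap S)_j$.

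A *$C$-bit protocol* lets the sites, given their views and shared coins, write at most $C$ bits on the board. The last bit says whether the protocol accepts. When $\mathcal S$ consists of all $k$-element sets, these are essentially the bounded collusion protocols of [KMS].

**Definition of the random sequence $\sigma(G)$:** Fix a matched pair, a length $T$, and symbols $*_i\in\Sigma_i$. Draw independent uniform labels $y_1,\dots,y_T$. Given the labels, draw independent tuples $Z^{t,j}\sim Q^{y_t}$ for $t\le T$ and $j\le N$. In trial $t$, attribute $j$ of module $i$ has the value $Z^{t,j}_i$ if $i\in G_j$, and the value $*_i$ otherwise.

**Lemma 3.3**

*a) Given their views of $G$ and shared coins, the sites can simulate a $b$-bit learner on $\sigma(G)$ with $bT$ bits. Afterwards they all know in which trials it erred.*

*b) If $G$ is flat, the errors in the $T$ trials are independent events of probability $1/2$.*

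*c) If $G_j=[d]$, the concept that selects attribute $j$ in every module gives $x_t$ the label $g(Z^{t,j})$.*

**Proof:** For a), draw the labels and tuples with shared coins. Each site can then compute its own inputs.

For b), note that $x_t$ is a function of the restrictions of the tuples $Z^{t,j}$ to the faces $G_j$. Given $y_t$, these restrictions are independent, and their distributions do not depend on $y_t$. Hence $y_t$ is uniform and independent of $x_t$, of the earlier trials, and of the learner's coins.

Part c) holds by construction. ∎

It remains to show that short protocols cannot tell flat patterns from patterns that contain $[d]$. For one-element sites this is a relative of the promise version of set disjointness in [AMS].

We will use the following theorem. In a *forehead protocol* for a set $F$ of players, each player sees the inputs of all the other players.

**Fact 1** (Sherstov [Sb], unique set disjointness). *Let $|F|\ge2$. Let $H_1,\dots,H_n\subseteq F$, where player $i$ knows only the sets $H_j-\{i\}$, and where it is promised that at most one $H_j$ equals $F$. Any forehead protocol with shared coins that decides with error at most $1/3$ whether some $H_j$ equals $F$ needs at least $\kappa_0\sqrt n/(2^{|F|}|F|)$ bits. Here $\kappa_0>0$ is an absolute constant.*

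**Lemma 3.4** *(Main Lemma) There is an absolute constant $\kappa>0$ with the following property. Let $0<\varepsilon\le1$ and*

$$1\le C\le\kappa\,\varepsilon^3\,32^{-d}N^{1/(2h)} .$$

*Then there are a distribution $\mu_0$ on flat patterns and a distribution $\mu_1$ on patterns containing $[d]$ such that the acceptance probabilities of any $C$-bit protocol under $\mu_0$ and $\mu_1$ differ by at most $\varepsilon$.*

**Proof:** Set $\kappa:=\min(1,\kappa_0/53)$ and

$$\delta:=\varepsilon2^{-d},\qquad K:=\lfloor(N/2^d)^{1/h}\rfloor,\qquad n:=\lfloor\delta K/4\rfloor .$$

The hypothesis gives $N^{1/h}\ge2^{10d}\varepsilon^{-6}$. Hence $K\ge N^{1/h}2^{-d-1}$ and $\delta K/4\ge1$. It follows that

$$n\ge\varepsilon N^{1/h}2^{-2d-4}.\tag{1}$$

For nonempty $H\subseteq[d]$ set $M(H):=K^{d-\max(|H|,k)}$. Every non-face $F$ has at least $k+1$ elements. Hence

$$M(F)\le K^{h-1},\qquad\text{and}\qquad M(H)\ge K\cdot M(F)\ \text{ for }\emptyset\ne H\subsetneq F.\tag{2}$$

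For a family $\mathcal D$ of nonempty sets we define a distribution $\mu(\mathcal D)$ on patterns. For each $H\in\mathcal D$ choose independently a uniform number $n_H\in\{1,\dots,M(H)\}$. Make a list with $n_H$ copies of each $H$, fill it up to length $N$ with empty sets, and permute it uniformly at random. There is enough room, because $2^dK^h\le N$.

Let $\mu_0$ belong to the family of all nonempty faces, and $\mu_1$ to the family of all nonempty sets. We pass from the first family to the second by adding the non-faces one at a time, in order of increasing size. There are fewer than $2^d$ steps, so the following claim suffices.

**Claim.** *Let $F\notin\mathcal D$ be a non-face all of whose nonempty proper subsets lie in $\mathcal D$. Then the acceptance probabilities of a $C$-bit protocol under $\mu(\mathcal D)$ and $\mu(\mathcal D\cup\{F\})$ differ by at most $\delta$.*

Let $p(0)$ be the acceptance probability under $\mu(\mathcal D)$. For $\theta\ge1$ let $p(\theta)$ be the acceptance probability under $\mu(\mathcal D\cup\{F\})$, conditioned on $n_F=\theta$. If the claim fails, then $|p(\theta)-p(0)|>\delta$ for some $\theta\le M(F)$. Fix such a $\theta$.

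We design a forehead protocol for the problem in Fact 1. We have $|F|\ge2$, since one-element sets are faces. Given $H_1,\dots,H_n\subseteq F$, the players form a list of

- $\theta$ copies of each $H_j$, and
- $n_H$ copies of each $H\in\mathcal D$, with the numbers $n_H$ drawn as above by shared coins.

They fill the list up with empty sets and permute it by shared coins. It fits, because $\theta n\le K^h$ by (2) and $|\mathcal D|<2^d$.

No site contains $F$. Assign each site $S$ to a player $i\in F-S$. This player knows the view of $S$, so the players can run the given protocol on the list.

The distribution of the permuted list is determined by the numbers of copies of the nonempty sets. The set $F$ occurs $\theta$ times if some $H_j$ equals $F$, and not at all otherwise. For $\emptyset\ne H\subsetneq F$, the uniform number $n_H$ is shifted by $\theta\cdot|\{j:H_j=H\}|$. All other numbers are unchanged. By (2), these shifts change the distribution in total variation by at most

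$$\sum_{\emptyset\ne H\subsetneq F}\frac{\theta\,|\{j:H_j=H\}|}{M(H)}\le\frac nK\le\frac\delta4 .$$

Hence the players accept with probability within $\delta/4$ of $p(\theta)$ in the first case, and within $\delta/4$ of $p(0)$ in the second.

They repeat this $\lceil12/\delta^2\rceil$ times and compare the frequency of acceptance with $(p(0)+p(\theta))/2$. By Chebyshev's inequality their error is at most $1/3$. Including the answer they write at most $13C/\delta^2$ bits, since $\delta\le1/4$. Fact 1 and (1) now give

$$\frac{13\cdot4^d\,C}{\varepsilon^2}\ \ge\ \kappa_04^{-d}\sqrt n\ \ge\ \frac{\kappa_0}4\,\varepsilon^{1/2}\,8^{-d}N^{1/(2h)} .$$

This contradicts the hypothesis on $C$. ∎

**Proof of Theorem 3.1:** Use the pair from Lemma 3.2 a), and set $\varepsilon:=\gamma/4$. Let $T$ be the largest integer with $2bT\le\kappa\varepsilon^332^{-d}N^{1/(2h)}$. We show that $A\ge\gamma T/4$. This is clear if $T=0$.

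For $T\ge1$, consider the protocol that simulates the learner on $\sigma(G)$ and accepts if the learner erred in a uniformly chosen trial. It writes at most $bT+1\le2bT$ bits. By Lemma 3.3 b) it accepts with probability $1/2$ under $\mu_0$. By Lemma 3.4, the learner therefore makes at least $(1/2-\varepsilon)T$ expected errors on $\sigma(G)$ when $G\sim\mu_1$.

This random sequence is independent of the learner's coins. By Lemma 3.3 c), its expected $OPT$ is at most $T(1-E)/2$. Hence

$$(1/2-\varepsilon)T\le\rho\,T(1-E)/2+A,$$

which is $A\ge\gamma T/4$. If $E=1$, the sequence is noise-free with probability 1, so the error bound was used only on noise-free sequences.

Thus $A+1\ge\gamma(T+1)/4$, and the theorem follows with $\kappa':=\kappa/512$. ∎

**Remark 3.5** *For fixed $G$ the examples in $\sigma(G)$ are independent and identically distributed. So the lower bound does not require an adversarial order of the examples.*

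## 4 The Exact Ratio for Deterministic Learners

**Theorem 4.1** *There is a number $\beta>0$, depending only on $d$, with the following property. If $\rho<\rho_{\rm det}$, then every deterministic $b$-bit learner for $PROJ_N$ with error bound $(\rho,A)$ satisfies $(A+1)\,b=\Omega(N^\beta)$.*

We will make the learner err in every one of $T$ trials. On a flat pattern this has probability $2^{-T}$, which is far below the additive error of Lemma 3.4. We therefore need a multiplicative comparison of acceptance probabilities. It rests on two classical facts.

**Fact 2** (Babai, Nisan, Szegedy [BNS]). *Let $|F|\ge2$, and let each player $i\in F$ have a uniform input $u_i\in\{0,1\}^t$. If $p(u)$ is the acceptance probability of a $C$-bit forehead protocol, then*

$$\Big|\mathbb E\big[p(u)\,(-1)^{\sum_{r=1}^t\prod_{i\in F}u_{i,r}}\big]\Big|\le2^C\exp(-t/4^{|F|-1}).$$

**Fact 3** (see Nisan and Szegedy [NS]). *Let $q$ be a real polynomial whose values at $0,1,\dots,n$ lie in an interval of length $W$. If $|q'|\ge\tau>0$ at some point of $[0,n]$, then $\deg q\ge\sqrt{\tau n/(\tau+W)}$.*

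Let $F$ be a set with $2\le|F|\le d$, let $n\ge1$, and set $s:=\lceil4^d\ln(4n)\rceil$. A *block* $u=(u_i)_{i\in F}$ gives each player a string $u_i\in\{0,1\}^{s+1}$. Its *value* is

$$\sum_{i\in F}u_{i,0}+\sum_{r=1}^s\prod_{i\in F}u_{i,r}\pmod 2 .$$

Exactly half of all blocks have value 1. For $z\in\{0,1\}^n$, a *$z$-array* consists of $n$ independent blocks, where the $j$-th block is uniform among the blocks of value $z_j$.

The next lemma is a form of the pattern matrix method [Sa], [LS], [CA]. One-sided versions of that method are due to Gavinsky and Sherstov [GS].

**Lemma 4.2** *Let $P(z)$ be the probability that a $C$-bit forehead protocol accepts a $z$-array. Let $D\ge1$ be an integer with $P(0)\ge2^{C+2-2D}$ and $n>9D^2/2$. Then $P(z)\ge P(0)/2$ for some $z\ne0$.*

**Proof:** For uniform $z$, a $z$-array is uniform among all arrays. Hence the Fourier coefficient $\hat P(J)$, for $J\subseteq[n]$, is the correlation of the acceptance probability with the parity of the values of the blocks in $J$.

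Fix the blocks outside $J$ and all bits $u_{i,0}$. Fact 2 with $t=s|J|$ gives $|\hat P(J)|\le2^C(4n)^{-|J|}$. Deleting all terms of degree greater than $D$ therefore changes each value of $P$ by at most

$$2^C\sum_{i>D}4^{-i}=2^C4^{-D}/3\le P(0)/12 .$$

Suppose that $P(z)<P(0)/2$ for all $z\ne0$. Divide the truncated polynomial by $P(0)$ and average it over all permutations of the variables. This gives a polynomial $q$ in $\sum_jz_j$ of degree at most $D$ with

$$q(0)\in[\tfrac{11}{12},\tfrac{13}{12}]\qquad\text{and}\qquad q(1),\dots,q(n)\in[-\tfrac1{12},\tfrac7{12}].$$

Fact 3 with $\tau=1/3$ and $W=7/6$ yields $D\ge\sqrt{2n/9}$, a contradiction. ∎

**Proof of Theorem 4.1:** Use the pair from Lemma 3.2 b), and set $\delta:=1/\rho_{\rm det}$. Choose $\varepsilon>0$ so that $\gamma:=1-\rho(\delta+\varepsilon)>0$, and let $L:=\lceil\varepsilon^{-2}\rceil$.

Let $m\le2^d$ be the number of minimal non-faces. Each of them has at least two elements. Consider any $T\ge m$, and set $n:=41(bT)^2$.

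*The pattern.* Suppose that an array $U^F$ of $n$ blocks is given for each minimal non-face $F$, with the elements of $F$ as players. We index the entries of a pattern by the tuples

$$j=\big(\ell,\ (j_F,v^F)_F\big),$$

where $\ell\in[L]$, $j_F\in[n]$, and $v^F$ is a block of value 1 for $F$. Put module $i$ into $G_j$ if, for every minimal non-face $F$ that contains $i$, the string $v^F_i$ equals the string of player $i$ in block $j_F$ of $U^F$.

The number of indices is at most $L(n2^{d(s+1)})^m\le Ln^\Gamma$, where $\Gamma$ depends only on $d$. Assume for now that $Ln^\Gamma\le N$, and fill up the pattern with empty sets.

We have $F\subseteq G_j$ only if block $j_F$ of $U^F$ equals $v^F$, and hence has value 1. This gives the first of two properties.

(i) If all blocks of all arrays have value 0, no $G_j$ contains a minimal non-face. So $G$ is flat.

(ii) If every array has a block of value 1, choose $j_F$ and $v^F$ to describe these blocks. This gives $L$ indices $j$ with $G_j=[d]$.

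*The protocol.* Simulate the learner on $\sigma(G)$, and accept if it errs in all $T$ trials. This takes at most $C:=bT+1$ bits. Let $P$ be the acceptance probability when the arrays $U^F$ are independent $z^F$-arrays. By (i) and Lemma 3.3 b), $P=2^{-T}$ when all $z^F$ are 0.

Fix one $F$, and fix the vectors $z^{F'}$ for all $F'\ne F$. Draw the other arrays with shared coins. The view of a site $S$ depends on $U^F$ only through the strings of the players in $S\cap F$. So $S$ can be simulated by a player in $F-S$, and we have a forehead protocol for $U^F$.

With $D:=3bT$ we have $n>9D^2/2$ and $2^{C+2-2D}\le4^{-T}$. Thus, as long as $P\ge4^{-T}$, Lemma 4.2 allows us to replace $z^F=0$ by a nonzero vector while keeping at least half of $P$. We do this for each $F$ in turn. Throughout, $P\ge2^{-T-m}\ge4^{-T}$.

By (ii) and averaging, there is a fixed pattern $G$ with $L$ indices satisfying $G_j=[d]$, such that the learner errs in all trials of $\sigma(G)$ with probability at least $4^{-T}$.

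*The noise.* Consider the $L$ concepts that these indices provide by Lemma 3.3 c). Given the labels, their disagreements with the labels are independent events of probability at most $\delta$ each. By Hoeffding's inequality, the probability that all $L$ concepts have more than $(\delta+\varepsilon)T$ disagreements is at most

$$e^{-2\varepsilon^2TL}\le e^{-2T}<4^{-T}.$$

Hence there is a sequence with $OPT\le(\delta+\varepsilon)T$ on which the learner makes $T$ errors. This gives $A\ge\gamma T$.

Finally let $T\ge0$ be the largest integer with $L(41b^2T^2)^\Gamma\le N$. Then $b(T+1)\ge(N/L)^{1/(2\Gamma)}/7$. Either $T<m$ or $A\ge\gamma T$, and in both cases $m(A+1)\ge\gamma(T+1)$. The theorem follows with $\beta:=1/(2\Gamma)$. ∎

## 5 Boolean Gates, Boxes and Unions of Boxes

In this section $\Sigma_i=\{0,1\}$ for all $i$. Let $\mathcal S_k$ be the family of all $k$-element subsets of $[d]$, where $1\le k<d$. Its local functions are exactly the polynomials of degree at most $k$.

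Call a sequence of learners for $PROJ_N$ *economical* if both $b$ and $A$ are $N^{o(1)}$. Theorems 2.1 and 3.1 give the following at once.

**Corollary 5.1** *Let $g$ be a fixed gate, and let the sites be $\mathcal S_k$.*

*a) Economical learners for noise-free sequences exist if and only if $g$ is the sign of a polynomial of degree at most $k$ with no zeros on $\{0,1\}^d$.*

*b) Let $0\le\varepsilon<1$. Economical randomized learners exist for all $\rho>1/(1-\varepsilon)$ if and only if some polynomial of degree at most $k$ approximates $g$ uniformly within $\varepsilon$.*

*c) Economical randomized learners exist for all $\rho>1$ if and only if $g$ has degree at most $k$.*

The least degree in a) is the threshold degree, which Minsky and Papert [MP] called the order of $g$. They introduced it to measure how many inputs a perceptron has to inspect together. Part a) shows that the same number limits every learner with short messages, however it represents its hypotheses.

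For the gate of a box, the next result shows what is gained by enlarging the sites.

**Corollary 5.2** *Let $g$ be the AND of $d$ modules. For the sites $\mathcal S_1$ one has $\rho_{\rm rand}=d$ and $\rho_{\rm det}=d+1$. For the sites $\mathcal S_k$ one has*

$$\frac d{k^2}\le\rho_{\rm det}\le2+\frac{d-1}{k^2}.$$

**Proof:** By averaging over permutations we may restrict attention to polynomials $q(t)$ of degree at most $k$ in the number $t$ of ones.

Fact 3 with $\tau=1$ and $W=R$ gives $R+1\ge d/k^2$. For the upper bound take $q(t):=T_k(2t/(d-1)-1)$, where $T_k$ is the Chebyshev polynomial. Then $|q(t)|\le1$ for $0\le t\le d-1$, and $q(d)\ge1+2k^2/(d-1)$. Hence

$$R\le\frac{q(d)+1}{q(d)-1}\le1+\frac{d-1}{k^2}.$$

Now let $k=1$. An affine $q$ with $q(d)-q(d-1)\ge1$ has range at least $d$, so $R=d$. An affine approximation of $g$ with error $E$ satisfies

$$-1-E\le q(0)=d\,q(d-1)-(d-1)\,q(d)\le-(2d-1)(1-E).$$

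So $1-E\le1/d$. Equality is attained by $q(t)=(2t-2d+1)/d$. ∎

The number $d+1$ also appears in a different model. Auer [Au] showed that $1/(d+1)$ is the critical fraction of noise for learning $d$-dimensional boxes with boxes as hypotheses.

**Remark 5.3** *The unions of two anchored rectangles in [CM] arise from the gate $(z_1\wedge z_2)\vee(z_3\wedge z_4)$, where $z_1,z_3$ test the horizontal coordinate and $z_2,z_4$ the vertical one.*

*The uniform distributions on $\{1100,0011\}$ and on $\{1001,0110\}$ are matched for the sites $\{1,3\},\{2,4\}$. The gate is true on the first set and false on the second, so $E=1$. Thus with these sites, or with one site per module, there is no economical learner for general modules.*

*In contrast, the four overlapping sites $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$ suffice, although none of them sees a whole rectangle. Indeed, the gate is the conjunction of the four disjunctions $z_i\vee z_j$ over these sites.*

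*For larger unions the sites have to grow. An OR of $m$ ANDs, each on its own $4m^2$ modules, has order $m$ [MP].*

**Remark 5.4** *The lower bounds are not peculiar to $PROJ_N$. Let all modules have the same finite class $\mathcal C$ over a domain $X$, any two points of which are distinguished by some member of $\mathcal C$.*

*By Sauer's lemma applied to the dual class, there are $v\ge\log|X|/\log(|\mathcal C|+1)$ members of $\mathcal C$ on which the points of $X$ realize all $2^v$ combinations of values. A learner for $\mathcal C$ is therefore also a learner for $PROJ_v$. So any ratio below $\rho^*$ requires*

$$(A+1)\,b=\Omega\Big(\big(\log|X|/\log(|\mathcal C|+1)\big)^{\beta}\Big).$$

*Conversely, with $O(\log|X|)$ bits per trial the sites can publish their inputs and run a centralized algorithm [LW]. Thus, up to polynomial dependence on $\log|X|$ and $\log|\mathcal C|$, improving on the ratio of Section 2 is as expensive as giving up the modular design. Half-intervals have short inputs, which is why the positive result of [CM] for two rectangles is consistent with Remark 5.3.*

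## 6 Open Problems

Publishing all inputs of $PROJ_N$ gives $(A+1)\,b=O(N\log N)$. Our lower bounds have exponent $1/(2h)$ in Theorem 3.1 and a much smaller exponent in Theorem 4.1. We do not know whether an exponent independent of $d$ holds for every family of sites.

We have determined the optimal ratio, but not the optimal factor in front of $\log N$ in the additive term. For overlapping sites this factor may depend on how well the sites can reconcile their opinions about a shared module.

Finally, site $S$ in Section 2 maintains up to $N^{|S|}$ weights. It would be useful to know for which module classes the optimal ratio can be approached in time polynomial in $\log N$ and the length of the inputs.

## References

[AMS] N. Alon, Y. Matias, M. Szegedy, "The space complexity of approximating the frequency moments", *J. Computer and System Sciences*, 58, 1999.

[Au] P. Auer, "On-line learning of rectangles in noisy environments", *Proc. of the 6th Conference on Computational Learning Theory*, 1993, 253–261.

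[BNS] L. Babai, N. Nisan, M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs", *J. Computer and System Sciences*, 45, 1992.

[BS] P. Baldi, P. Sadowski, "A theory of local learning, the learning channel, and the optimality of backpropagation", *Neural Networks*, 83, 2016.

[CA] A. Chattopadhyay, A. Ada, "Multiparty communication complexity of disjointness", ECCC Report TR08-002, 2008.

[CAC] D. Clark, L. F. Abbott, S. Chung, "Credit assignment through broadcasting a global error vector", *Advances in Neural Information Processing Systems*, 34, 2021.

[CG+] N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, M. Shi, "Collaborative prediction: tractable information aggregation via agreement", preprint, 2025.

[CGSV] C.-N. Chou, A. Golovnev, M. Sudan, S. Velusamy, "Approximability of all finite CSPs with linear sketches", arXiv:2105.01161, 2021.

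[CM] Z. Chen, W. Maass, "On-line learning of rectangles and unions of rectangles", *Machine Learning*, 17, 1994.

[DF+] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer, "Approximate resilience, monotonicity, and the complexity of agnostic learning", *Proc. of the 26th Symposium on Discrete Algorithms*, 2015.

[GS] D. Gavinsky, A. A. Sherstov, "A separation of NP and coNP in multiparty communication complexity", *Theory of Computing*, 6, 2010.

[KKMS] A. Kalai, A. Klivans, Y. Mansour, R. Servedio, "Agnostically learning halfspaces", *SIAM J. on Computing*, 37, 2008.

[KMS] A. Kumar, R. Meka, A. Sahai, "Leakage-resilient secret sharing against colluding parties", *Proc. of the 60th Symposium on Foundations of Computer Science*, 2019.

[KS] A. Klivans, R. Servedio, "Learning DNF in time $2^{\tilde O(n^{1/3})}$", *J. Computer and System Sciences*, 68, 2004.

[L] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm", *Machine Learning*, 2, 1988, 285–318.

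[LS] T. Lee, A. Shraibman, "Disjointness is hard in the multiparty number-on-the-forehead model", *Computational Complexity*, 18, 2009.

[LW] N. Littlestone, M. K. Warmuth, "The weighted majority algorithm", *Information and Computation*, 108, 1994.

[MP] M. Minsky, S. Papert, "Perceptrons", MIT Press (Cambridge, 1969).

[NS] N. Nisan, M. Szegedy, "On the degree of Boolean functions as real polynomials", *Computational Complexity*, 4, 1994.

[Sa] A. A. Sherstov, "The pattern matrix method", *SIAM J. on Computing*, 40, 2011.

[Sb] A. A. Sherstov, "Communication lower bounds using directional derivatives", *J. of the ACM*, 61, 2014.

[Sh] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation", *Advances in Neural Information Processing Systems*, 27, 2014.
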